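\documentclass[10pt]{amsart}
\usepackage{a4}
\usepackage{amssymb}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{thm}{section}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Adj}{\mathsf{A}}
\newcommand{\dd}{\partial}
\newcommand{\st}{\operatorname{st}}

\begin{document}
\title[Central limit laws of distance-regular graphs]{Central limit laws of distance-regular graphs with subexponential Jacobi coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the limits in moments of normalized adjacency matrices of distance-regular graphs of growing valency, provided that the limit satisfies Carleman's moment condition or, more generally, that its Jacobi coefficients do not grow exponentially. Such a limit is a semicircle, free Poisson, two-sided Rayleigh, Gaussian, Poisson, exponential, geometric or $\chi^2_1$ distribution.
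\end{abstract}

\maketitle

\section{Introduction}
Growing distance-regular graphs are the basic setting of asymptotic spectral analysis, see \cite{HO07} and \cite[Section 16.6]{DKT16}. Hora \cite{Ho98} obtained the Gaussian and Poisson distributions from Hamming graphs, the exponential and geometric distributions from Johnson graphs, and the $\chi^2_1$ distribution from halved cubes. Odd graphs give the two-sided Rayleigh distribution \cite{IO06}, and trees of cliques give the semicircle and free Poisson distributions. Lee and Obata \cite{LO12} pointed out that the $q$-gaussians with $q\neq 0,1$ had not appeared in the theory of simple graphs, and produced them by putting signs on the hypercube. This raises the question of which distributions are available without weights. Is the known list short only because few distance-regular graphs are known?

We show that, below exponential growth, the list is complete. Suppose that the normalized adjacency matrices of distance-regular graphs of valency tending to infinity converge in moments. We prove in Theorem \ref{thm-main} that either the limit is one of the eight distributions above, or its Jacobi coefficients grow exponentially and its moment of order $2n$ is at least $e^{\eps n^2}$ for some $\eps>0$ and all large $n$. In particular, the eight distributions are exactly the limits which satisfy Carleman's condition. The theorem also determines the corresponding limits of the distance $k$-graphs. The second alternative does occur, and we do not classify the limits belonging to it.

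The limit theorems quoted above start from known intersection numbers. The closest general result is that of Koohestani, Obata and Tanaka \cite{KOT21}, who treat all distance-regular graphs with classical parameters. Those with base $1$ are classified in \cite[Theorem 6.1.1]{BCN89}. We assume no formula for the intersection numbers, no $Q$-polynomial property and no group action, so the geometry has to be recovered from the growth condition. We first show that neighbourhoods are essentially unions of large cliques, unless triangles are negligible. Then we construct a parallel transport of edges along geodesics, and show that it exists in only a few ways.

Section \ref{sec-prelim} contains the list of limit laws and the language of typical configurations. In section \ref{sec-lines} we construct the cliques and introduce the parallel transport. The classification is carried out in section \ref{sec-main}. For the basic theory of distance-regular graphs we refer to \cite{BCN89, DKT16}.

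\section{Preliminaries}\label{sec-prelim}

\subsection{Distance-regular graphs and convergence in moments}

Let $\Gamma$ be a connected simple graph of finite valency $d$, with distance $\dd$. We write $\Gamma_m(x)$ for the sphere of radius $m$ about $x$, and $[x,y]$ for the set of vertices on geodesics from $x$ to $y$. For $\dd(x,y)=m$, let $C(x,y)$, $A(x,y)$ and $B(x,y)$ be the sets of neighbours {\it of $x$} at distance $m-1$, $m$ and $m+1$ from $y$, and put
$$D(x,y)=C(x,y)\cup A(x,y).$$
If $y\in[x,z]$, then $C(x,y)\subseteq C(x,z)$ and $D(x,y)\subseteq D(x,z)$. The graph is {\it distance-regular} if the sizes $c_m,a_m,b_m$ of $C(x,y),A(x,y),B(x,y)$ depend only on $m$. Then $k_m=\abs{\Gamma_m(x)}$ satisfies $k_mc_m=k_{m-1}b_{m-1}$.

We regard the adjacency matrix $\Adj$ as a random variable in the vacuum state at a vertex. For a finite graph this state agrees with the normalized trace on polynomials in $\Adj$.

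\begin{lem}\label{lem-jacobi}
Let $\Gamma^{(\nu)}$ be distance-regular graphs with $d\to\infty$. Then $\Adj/\sqrt d$ converges in moments if and only if the diameter tends to infinity and, for every $n$, the number $c_n$ is eventually constant and $a_n/\sqrt d$ has a finite limit $\alpha_n$. The monic orthogonal polynomials of the limit are given by $P_{-1}=0$, $P_0=1$ and
\begin{equation}\label{eq-poly}
xP_n(x)=P_{n+1}(x)+\alpha_nP_n(x)+c_nP_{n-1}(x).
\end{equation}
\end{lem}
\begin{proof}
The Jacobi coefficients of $\Adj/\sqrt d$ are $\omega_n=b_{n-1}c_n/d$ and $a_n/\sqrt d$, see \cite{HO07}. The moments of orders $2n$ and $2n+1$ are $\omega_1\cdots\omega_n$ and $\omega_1\cdots\omega_na_n/\sqrt d$, up to polynomials in the preceding coefficients. Suppose that the moments converge and that the assertion holds below $n$. Then $b_{n-1}/d\to1$, so the diameter is eventually at least $n$, and both the integer $c_n$ and the number $a_n/\sqrt d$ converge. The converse is clear.
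\end{proof}

We call $(c_n,\alpha_n)_{n\ge1}$ the {\it limit coefficients}. Table \ref{table} lists the examples mentioned in the introduction. All distributions are normalized to have mean $0$ and variance $1$. Where two are named, the first corresponds to the smallest value of $\lambda$.

\begin{table}[ht]
\begin{tabular}{lllll}
\toprule
 & $c_n$ & $\alpha_n$ & distribution & graphs\\
\midrule
I & $1$ & $\lambda\ \ (\lambda\ge0)$ & semicircle, free Poisson & trees of cliques\\
II & $\lceil n/2\rceil$ & $0$ & $\abs{x}e^{-x^2}dx$ & Odd graphs\\
III & $n$ & $\lambda n\ \ (\lambda\ge0)$ & Gaussian, Poisson & Hamming graphs\\
IV & $n^2$ & $\lambda n\ \ (\lambda\ge2)$ & exponential, geometric & Johnson graphs\\
V & $n(2n-1)$ & $2\sqrt2\,n$ & $\chi^2_1$ & halved cubes\\
\bottomrule
\end{tabular}
\medskip
\caption{The five families of limit coefficients.}\label{table}
\end{table}

Every listed value of $\lambda$ occurs. For the infinite tree of cliques in which each vertex lies in $l$ cliques of size $r$, and for the Hamming graph $H(l,r)$, we have $\lambda^2=\lim r/l$. For the Johnson graph $J(l+r,l)$ we have $\lambda=\lim (l+r)/\sqrt{lr}$.

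\subsection{Ultraproducts and typical configurations}

Until Theorem \ref{thm-main} we fix a convergent sequence of {\it finite} graphs as in Lemma \ref{lem-jacobi}, and we assume that
\begin{equation}\label{eq-growth}
\liminf_{n\to\infty}\frac1n\log(c_n+\alpha_n)=0.
\end{equation}
Both sequences are nondecreasing. With $c_0=\alpha_0=0$ we put
$$t_m=c_{m+1}-c_m,\qquad s_m=\alpha_{m+1}-\alpha_m,\qquad m\in\Nat=\{0,1,2,\dots\}.$$

Let $\Gamma$ now be the ultraproduct of the sequence along a nonprincipal ultrafilter. It has a hyperfinite number $N$ of vertices and valency $d=h^2$ with $h$ infinite. The symbols $O(\cdot)$ and $o(\cdot)$ indicate a finite and an infinitesimal ratio, and $\st$ is the standard part. All distances below are ordinary integers. The numbers $c_m$ are finite, so all intervals $[x,y]$ are finite, and
$$a_m=(\alpha_m+o(1))h,\qquad k_m=(1+o(1))\frac{h^{2m}}{c_1\cdots c_m}.$$

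We measure a family of tuples {\it at scale $M$} by the Loeb measure induced by $\st(\abs{\,\cdot\,}/M)$. The default scale has a factor $N$ for a freely chosen vertex, $h^{2m}$ for a vertex chosen in a sphere of radius $m$, and $h$ for a vertex chosen in a set $D(x,y)$. Thus pairs at distance $m$ have scale $Nh^{2m}$, and triangles have scale $Nh^3$. Loeb measures are countably additive and satisfy Fubini's theorem, see e.g.\ \cite{ES12}. We write $U\doteq V$ if $\abs{U\triangle V}=o(h)$.

A {\it typical} tuple is one outside a null set, which we may enlarge countably many times. The following immediate principle will be used throughout.
\begin{enumerate}
\item[(P)] If an internal map from a family at scale $MM'$ to a family at scale $M$ has fibres of size $O(M')$, then preimages of null sets are null. So typical tuples have typical images.
\end{enumerate}
For example, all subpaths of all geodesics joining a typical pair are typical.

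\begin{lem}\label{lem-count}
For all vertices $x,y$ we have
\begin{equation}\label{eq-count}
\abs{\Gamma_i(x)\cap\Gamma_j(y)}=O(h^{i+j-\dd(x,y)}).
\end{equation}
If $z$ is uniform in $\Gamma_m(y)$ and $v,v'$ are distinct neighbours of $y$, then
\begin{gather*}
\Prob\bigl(\dd(x,z)<\dd(x,y)+m\bigr)=O(h^{-1}),\\
\Prob(v\in C(y,z))=c_mh^{-2},\qquad \Prob(v,v'\in C(y,z))=O(h^{-2-\dd(v,v')}),\\
\Prob(v\in D(y,z))=O(h^{-1}),\qquad \Prob(v,v'\in D(y,z))=O(h^{-\dd(v,v')}).
\end{gather*}
\end{lem}
\begin{proof}
Consider walks of length $j$ from $y$. A step which raises, keeps or lowers the distance to $x$ can be made in $O(h^2)$, $O(h)$ or $O(1)$ ways, respectively. This gives \eqref{eq-count}. The probability $\Prob(v\in C(y,z))$ does not depend on $v$, so it equals $c_m/d$. The other estimates follow from \eqref{eq-count}.
\end{proof}

\section{Lines and parallel transport}\label{sec-lines}

\subsection{Lines}

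Our first aim is to show that the sets $D(y,w)$ are unions of large cliques. The main point is that they have no sparse part.

\begin{lem}\label{lem-thin}
Let $r\ge1$. For almost all $(y,w,v)$ with $\dd(y,w)=r$ and $v\in D(y,w)$, the number of neighbours of $v$ in $D(y,w)$ is not $o(h)$.
\end{lem}
\begin{proof}
Suppose otherwise. By overspill there is an infinitesimal $\eta$ such that the sets
$$D^\circ(y,w)=\{v\in D(y,w): v\text{ has at most $\eta h$ neighbours in }D(y,w)\}$$
have mean size $(\theta+o(1))h$ for some real $\theta>0$. We will prove
\begin{align}
\alpha_{n+r}-\alpha_n&\ge\theta t_n &&(n\ge0),\label{eq-thin1}\\
c_{n+r}-c_n&\ge\theta c_ns_{n-1} &&(n\ge1).\label{eq-thin2}
\end{align}

We need two estimates. The set $D^\circ(y,w)$ contains $o(h^2)$ adjacent pairs and $O(h^2)$ nonadjacent pairs. So, by Lemma \ref{lem-count}, for $x'$ uniform in $\Gamma_j(y)$ the expected number of pairs in $C(y,x')\cap D^\circ(y,w)$ is $o(h^{-1})$. Let $\Hi_j$ be the set of triples $(y,w,x')$ for which this intersection is nonempty. Inclusion--exclusion gives
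$$\abs{\Hi_j}=(\theta+o(1))Nk_rk_jc_j/h=(\theta+o(1))Nk_rk_{j-1}h.$$
For each such triple we choose a vertex $v$ in the intersection. Note that $\dd(x',w)\le j-1+r$.

Next fix $(y,w)$ and let $x$ be uniform in $\Gamma_n(y)$. Call $x$ {\it bad} if $\dd(x,w)<n+r$, and put $Z=\abs{D(y,x)\cap D^\circ(y,w)}$. Lemma \ref{lem-count} gives $\E Z^2=o(h)$ and $\Prob(\text{bad})=O(h^{-1})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-bad}
\E(Z1_{\rm bad})=o(1).
\end{equation}

To prove \eqref{eq-thin1}, extend each triple of $\Hi_{n+1}$ by a vertex $x\in C(x',y)\setminus C(x',v)$. This gives $(\theta t_n+o(1))Nk_rk_nh$ quadruples, with $\dd(x,y)=n$ and $\dd(x,v)\in\{n,n+1\}$. Fix $(y,w,x)$. If $\dd(x,v)=n+1$, there are $O(h)$ choices of $v$ and finitely many of $x'\in C(x,v)$. If $\dd(x,v)=n$, there are at most $Z$ choices of $v$ and $O(h)$ of $x'\in A(x,v)$. Hence only $o(Nk_rk_nh)$ quadruples have $x$ bad. All the others satisfy $x'\in D(x,w)\setminus D(x,y)$, and this set has size $(\alpha_{n+r}-\alpha_n+o(1))h$. This proves \eqref{eq-thin1}.

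To prove \eqref{eq-thin2}, extend each triple of $\Hi_n$ by a vertex $x\in A(x',y)\setminus D(x',v)$. This gives $(\theta c_ns_{n-1}+o(1))Nk_rk_n$ quadruples, with $\dd(x,y)=\dd(x,v)=n$. Given $(y,w,x)$, there are at most $Z$ choices of $v$ and $c_n$ of $x'\in C(x,v)$. By \eqref{eq-bad}, only $o(Nk_rk_n)$ quadruples have $x$ bad. All the others satisfy $x'\in C(x,w)\setminus C(x,y)$, and this set has size $c_{n+r}-c_n$. This proves \eqref{eq-thin2}.

Now let $t_n\ge1$. By \eqref{eq-thin1}, $s_i\ge\theta/r$ for some $n\le i<n+r$. Then \eqref{eq-thin2} gives $c_{i+1+r}\ge(1+\theta^2/r)c_{i+1}$. Therefore $c_{n+2r}\ge(1+\theta^2/r)c_n$, and $t_{n'}\ge1$ for some $n<n'<n+2r$. Since $t_0=1$, the sequence $c_n$ grows exponentially, contrary to \eqref{eq-growth}.
\end{proof}

A {\it line} is a maximal internal clique $K$ whose {\it weight} $\rho_K=\st(\abs K/h)$ is positive. The weight of a set of lines is the sum of their weights. The finiteness of the numbers $c_i$ has two consequences.
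\begin{enumerate}
\item[(L1)] A vertex outside $K$ has at most $c_2$ neighbours in $K$, since it is nonadjacent to some vertex of $K$. Hence two lines share at most $c_2$ vertices.
\item[(L2)] If infinitely many vertices of $K$ are within distance $m$ of $w$, then all are. Indeed, a vertex at distance $m+1$ from $w$ has only $c_{m+1}$ such neighbours.
\end{enumerate}
For $\dd(y,w)=m$, let $\Li(y,w)$ be the set of lines through $y$ which lie within distance $m$ of $w$. By (L1) its weight is at most $\alpha_m$, so it is countable. For an edge $yw$ it is the set of lines containing that edge.

The next proof is a version of the clique argument of Bose and Metsch, see \cite{Me91}.

\begin{lem}\label{lem-lines}
For a typical pair $(y,w)$ at distance $m$, the lines of $\Li(y,w)$ cover almost all of $D(y,w)$. In particular, $\Li(y,w)$ has weight $\alpha_m$.
\end{lem}
\begin{proof}
The graph induced on $D(y,w)$ has at most $c_2\abs{D(y,w)}^2=O(h^2)$ induced paths of length two. So almost every $v\in D(y,w)$ is the middle vertex of at most $h^{3/2}$ of them. By Lemma \ref{lem-thin} we may also assume that the neighbourhood $U$ of $v$ in $D(y,w)$ has positive measure. All but $O(h^{3/4})$ vertices of $U$ have at most $h^{3/4}$ non-neighbours in $U$. Any two of these vertices have infinitely many common neighbours, so they are adjacent. Together with $y$ and $v$ they lie on a line, which belongs to $\Li(y,w)$ by (L2).
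\end{proof}

\begin{prop}\label{prop-s}
We have $s_m\le\alpha_1\min\{1,t_m\}$ for all $m$.
\end{prop}
\begin{proof}
If $\alpha_1=0$, there are no lines and all $\alpha_m$ vanish by Lemma \ref{lem-lines}. So let $\alpha_1>0$ and $m\ge1$. We first prove
\begin{equation}\label{eq-square}
s_{2m}\ge s_m^2/\alpha_1.
\end{equation}
If $s_m>\alpha_1$, iterating \eqref{eq-square} makes $\alpha_n$ grow exponentially. So \eqref{eq-square} implies $s_m\le\alpha_1$.

Fix a real $\eps>0$, and consider only lines with at least $\eps h$ vertices. Choose $y$, then $x\in\Gamma_m(y)$, then $u\in B(x,y)$ uniformly. For $K\ni y$, let $p_K$ be the probability, given $y$, that $K\in\Li(y,u)\setminus\Li(y,x)$. By Lemma \ref{lem-lines} we have $\E\sum_Kp_K\abs K=(s+o(1))h$, where $s\to s_m$ as $\eps\to0$. Summing over the edges at $y$ gives $\sum_{K\ni y}\abs K^2\le(\alpha_1+o(1))h^3$. So there are $O(h)$ lines through $y$, and by the Cauchy--Schwarz inequality
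$$\E\sum_Kp_K^2\ge(s^2/\alpha_1+o(1))/h.$$
Let $(z,w)$ be an independent copy of $(x,u)$ given $y$. The left side is the expected number of {\it common} lines of $\Li(y,u)\setminus\Li(y,x)$ and $\Li(y,w)\setminus\Li(y,z)$. Two distinct lines through $y$ contain a nonadjacent pair, so they both belong to $\Li(y,u)$ with probability $O(h^{-2})$. The expected number of pairs of common lines is therefore $O(h^{-2})$. Hence a common line exists with probability at least $(s^2/\alpha_1+o(1))/h$.

We now bound this probability from above. The event $\dd(x,w)<2m+1$ has probability $O(h^{-1})$. Given $(y,x,z,w)$, there are $O(1)$ candidates for a common line. Each contains a vertex $v$ with $\dd(x,v)=m+1$, and it is common only if $u\in D(x,v)$, which has probability $O(h^{-1})$. So this event contributes $O(h^{-2})$, and by symmetry so does the event $\dd(u,z)<2m+1$. Suppose finally that $\dd(x,w)=\dd(u,z)=2m+1$. A common line forces $\dd(u,w)\le2m+1$, since otherwise it would lie in the finite set $[u,w]$. Thus $u\in D(x,w)\setminus D(x,z)$, which has probability at most $(s_{2m}+o(1))/h$. Letting $\eps\to0$ proves \eqref{eq-square}.

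It remains to show that $s_m>0$ implies $t_m>0$. Consider the quadruples $(x,y,u,v)$ with $\dd(x,y)=m$, $u\in B(x,y)$ and $v\in A(y,u)\setminus D(y,x)$. They have positive measure at scale $Nh^{2m+3}$. They satisfy $x\in A(u,v)$ and $y\in A(v,u)$. Given $(u,v)$, each of $x,y$ leaves finitely many choices for the other, because $y\in C(v,x)$ and $x\in C(u,y)$. By (P) and Lemma \ref{lem-lines}, there are $u,v$ and lines $L\in\Li(u,v)$, $K\in\Li(v,u)$ for which infinitely many pairs $(x,y)\in L\times K$ occur. Take two of them, $(x,y)$ and $(x',y')$, with $y'\notin C(v,x)$. Then $y'\in B(y,x)$ and $x'\in C(x,y')$. But $x'\notin C(x,y)$, since $\dd(x',y)\ge\dd(u,y)-1=m$. So $t_m>0$.
\end{proof}

\subsection{Parallel transport}

Let $\dd(x,y)=m$ and $u\in B(x,y)$. The set
$$T_{xy}(u)=C(y,u)\setminus C(y,x)$$
has $t_m$ elements. We call such an element $v$ {\it parallel} to $u$ if $v\in B(y,x)$, and {\it oblique} if $v\in A(y,x)$. Being parallel is symmetric in $(x,u)$ and $(y,v)$. It is the relation between edges used by Djokovi\'c \cite{Dj73}.

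Let $\beta_m$ be the standard part of the mean number of oblique elements. A vertex $u\in A(x,y)$ belongs to $T_{yx}(v)$ exactly when $v\in D(y,u)\setminus D(y,x)$. Therefore
\begin{equation}\label{eq-beta}
\beta_m=\st\frac1{Nk_mh^2}\sum_{\dd(x,y)=m}\ \sum_{u\in A(x,y)}\abs{D(y,u)\setminus D(y,x)}.
\end{equation}
The terms of this sum are $O(h)$, so null sets of triples $(x,y,u)$ can be ignored in it.

We call $m$ {\it admissible} if for almost all $(x,y,u)$ with $u\in B(x,y)$ exactly one vertex is parallel to $u$. We denote this vertex by $\tau_{xy}u$. For typical $(x,y)$, the map $\tau_{xy}$ is then an internal bijection from almost all of $\Gamma_1(x)$ onto almost all of $\Gamma_1(y)$, with inverse $\tau_{yx}$. In particular, a typical configuration stays typical when a freely chosen neighbour $u$ of $x$ is replaced by $\tau_{xy}u$.

\begin{lem}\label{lem-comp}
Let $i,j$ be admissible. For almost all $(x,y,z,u)$ with $y\in\Gamma_i(x)$, $z\in\Gamma_j(y)$ and $u\in\Gamma_1(x)$, the vertex $w=\tau_{yz}\tau_{xy}u$ is parallel to $u$ with respect to $(x,z)$.
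\end{lem}
\begin{proof}
Both $(x,y,z,u)$ and $(x,y,z,w)$ are typical. So $\dd(x,z)=i+j$, $u\in B(x,z)$ and $w\in B(z,x)$. A path through $\tau_{xy}u$ shows that $\dd(u,w)\le i+j$.
\end{proof}

\section{Classification of the limit laws}\label{sec-main}

We distinguish two cases, according to the number of lines through an edge.

\subsection{At most one line through an edge}

In this subsection we assume that almost every edge lies on at most one line. This includes the case $\alpha_1=0$. The last step of the next proof is in the spirit of the inequalities of Terwilliger \cite{Te85} and Koolen \cite{Ko92}.

\begin{lem}\label{lem-one}
For all $m$ we have $\alpha_m=\alpha_1c_m$, $\beta_m=0$ and $t_m\le1$.
\end{lem}
\begin{proof}
The case $m=0$ is clear. For $m\ge1$ we show by induction that $C(x,y)$ is a coclique for typical pairs at distance $m$, and obtain the first two assertions along the way. The case $m=1$ is trivial. Assume the statement for $m$.

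The sets $A(x,p)$, $p\in C(x,y)$, lie in $D(x,y)$ and have finite pairwise intersections. Proposition \ref{prop-s} gives $\alpha_m\le\alpha_1c_m$. So equality holds, and these sets cover almost all of $D(x,y)$.

To see that $\beta_m=0$, it is therefore enough by \eqref{eq-beta} to consider the tuples $(x,y,u,p,v)$ with
$$u\in A(x,y),\quad p\in C(x,y),\quad p\sim u,\quad v\in D(y,u)\setminus D(y,x),$$
and to show that they form a null set at scale $Nh^{2m+2}$. Here $\dd(p,v)=m$ and $u\in D(p,v)$. The projection to $(p,v,u)$ has fibres of size $O(h)$, as $y\in C(v,p)$ and $x\in A(p,u)$. So typically $u$ lies on a line $K\in\Li(p,v)$. The projection to the triangle $(p,u,x)$ has fibres of size $O(h^{2m-1})$. So typically this triangle lies on the only line through $pu$, which is $K$. Then $\dd(x,v)\le m$, contradicting $v\notin D(y,x)$. Thus $\beta_m=0$.

Now let $(x,v)$ be a typical pair at distance $m+1$, and suppose that $u,u'\in C(x,v)$ are adjacent. Choose $y\in C(v,u)$. Then $u\in C(x,y)$, so $u'\in D(x,y)$. As $C(x,y)$ is a coclique, $u'$ is an oblique element of $T_{yx}(v)$. This contradicts $\beta_m=0$ and completes the induction.

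Finally, fix $p,x$ at distance $j$ such that $C(p,x)$ is a coclique. For typical $z\in\Gamma_m(p)$ we have $\dd(x,z)=j+m$, so the sets $T_{pz}(v)$, $v\in C(p,x)$, lie in $C(z,x)$. If $w$ belongs to the sets of two vertices $v\ne v'$, then $w\in\Gamma_m(v)\cap\Gamma_m(v')$ and $z\in D(w,p)$. By \eqref{eq-count} this happens for only $O(h^{2m-1})$ vertices $z$. So the sets are typically disjoint, and $c_{j+m}\ge t_mc_j$ for all $j$. By \eqref{eq-growth} we get $t_m\le1$.
\end{proof}

Thus $S=\{m:t_m=1\}$ is the set of admissible distances. It contains $0$, and it is closed under addition by Lemma \ref{lem-comp}. To determine $S$ we use the fact that two independent directions can be joined to a common distant vertex.

\begin{lem}\label{lem-join}
Suppose that $S\ne\{0\}$. Let $l\ge1$, let $n$ be large enough, and let $o$ be a uniform vertex. There are random vertices $z$ and $y,y^*\in[o,z]$ such that, given $o$ and up to infinitesimal total variation on average, $z$ is uniform in $\Gamma_n(o)$ and $(y,y^*)$ is uniform in $\Gamma_l(o)\times\Gamma_l(o)$.
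\end{lem}
\begin{proof}
Since $S$ is infinite, we can choose $l\le n_1<\dots<n_l<n$ with $n_i-i+1\in S$. Let $o=y_0,y_1,\dots,y_n$ be a simple random walk, which is almost surely a geodesic. Put $w_0=o$ and
$$w_i=\tau_{y_{n_i}w_{i-1}}\,y_{n_i+1},\qquad1\le i\le l.$$
Inductively, $w_{i-1}$ depends only on $y_0,\dots,y_{n_i}$ and lies in $[o,y_{n_i}]\cap\Gamma_{i-1}(o)$. So $(y_{n_i},w_{i-1})$ is a typical pair at an admissible distance, and $w_i\in[o,y_{n_i+1}]\cap\Gamma_i(o)$. Given $y_0,\dots,y_{n_i}$, the vertex $w_i$ is uniform in $\Gamma_1(w_{i-1})$ up to an infinitesimal error, because $\tau$ is a bijection almost everywhere. Hence $w_0,\dots,w_l$ is, with the same accuracy, a simple random walk from $o$ independent of $y_1,\dots,y_l$. Take $z=y_n$, $y=y_l$ and $y^*=w_l$.
\end{proof}

\begin{prop}\label{prop-one}
If almost every edge lies on at most one line, then the limit coefficients belong to family {\rm I}, {\rm II} or {\rm III}.
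\end{prop}
\begin{proof}
If $S=\{0\}$, Lemma \ref{lem-one} gives family I. Assume that $S\ne\{0\}$. Take $l\ge1$ and $e\in\{0,1\}$ with $l+1,l+e\in S$. We consider {\it frames} $(o,x,x',u)$, where $x\in\Gamma_1(o)$ and $u\in\Gamma_1(x)$, of one of three kinds:
\begin{enumerate}
\item[(a)] $e=0$ and $x'=o$;
\item[(b)] $e=1$ and $x'\in\Gamma_1(o)$;
\item[(c)] $e=1$ and $x'\in A(o,x)$, provided that $\alpha_1>0$.
\end{enumerate}
For a typical frame and typical $y\in\Gamma_l(o)$ we have $\dd(x,y)=l+1$ and $\dd(x',y)=l+e$. So we can define
$$\Phi(y)=\tau_{yx'}\tau_{xy}u\in\Gamma_1(x').$$
Choose $n$ large with $n-l\in S$. For typical $z\in\Gamma_n(o)$ and every $y\in[o,z]\cap\Gamma_l(o)$, Lemma \ref{lem-comp} gives
$$\tau_{x'z}\Phi(y)=\tau_{yz}\tau_{xy}u=\tau_{xz}u.$$
So $\Phi(y)=\tau_{zx'}\tau_{xz}u$ is the same for all these $y$. By Lemma \ref{lem-join}, $\Phi(y)=\Phi(y^*)$ for almost all pairs $(y,y^*)$. Hence, for a typical frame, $\Phi$ is almost everywhere equal to a single vertex $v$. As transport preserves typicality, $v\notin D(x',x)$.

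For almost all $y$, the vertex $y'=\tau_{xy}u$ lies in $\Gamma_{l+1}(u)\cap\Gamma_{l+e}(v)$, and it leaves finitely many choices for $y\in C(y',x)$. By \eqref{eq-count} we get $h^{2l}=O(h^{2l+1+e-\dd(u,v)})$, that is,
\begin{equation}\label{eq-close}
\dd(u,v)\le1+e.
\end{equation}

For frames of kinds (a) and (b) we typically have $\dd(x',x)=1+e$ and $\dd(x',u)=2+e$. Then \eqref{eq-close} shows that $v\in C(x',u)\setminus C(x',x)$, so $1+e\in S$. Kind (b) is always available, and hence $2\Nat\subseteq S$. If $S$ has an odd element, it contains two consecutive positive integers, and kind (a) gives $1\in S$. Therefore $S=\Nat$ or $S=2\Nat$. The first case is family III.

Let $S=2\Nat$, and suppose that $\alpha_1>0$. We use kind (c) with $l=1$. Typically $\dd(x',u)=2$, so \eqref{eq-close} gives $v\in D(x',u)\setminus D(x',x)$. Since $t_1=s_1=0$, this set has size $o(h)$ and lies in $\Gamma_2(u)$. For fixed $(x,x',u)$ there are thus $o(h)$ choices of $v$, then $O(h^2)$ choices of $y'\in\Gamma_2(u)\cap\Gamma_2(v)$, and then finitely many choices of $y\in C(y',x)$ and $o\in C(x,y)$. This accounts for only $o(h^3)$ of the $(\alpha_1+o(1))h^3$ pairs $(o,y)$, a contradiction. So $\alpha_1=0$, and we have family II.
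\end{proof}

\subsection{Two lines through an edge}

In this subsection we assume that the edges lying on at least two lines have positive measure.

A typical triangle lies on exactly one line. Existence follows from Lemma \ref{lem-lines}. For uniqueness, note that by (L1) only countably many vertices lie on two lines through a given edge.

Let $(p,z)$ be a typical pair at distance two, and let $C=C(p,z)$ be the graph induced on its common neighbours. By (P), all edges and triangles in $C\cup\{p,z\}$ which contain $p$ or $z$ are typical, and so are the edges of $C$. For $v\in C$, the subset $\Li_v=\Li(p,v)$ of $\Li(p,z)$ has weight $\alpha_1$. For distinct $v,v'\in C$ we have
\begin{equation}\label{eq-two}
\abs{\Li_v\cap\Li_{v'}}=1\ \text{ if }v\sim v',\qquad
\Li_{v'}=\Li(p,z)\setminus\Li_v\ \text{ if }v\not\sim v'.
\end{equation}
The second statement holds because the two sets are disjoint and $\alpha_2\le2\alpha_1$ by Proposition \ref{prop-s}.

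\begin{lem}\label{lem-two}
We have $c_2\ge3$. Almost every edge lies on exactly two lines, and these have no further common vertex.
\end{lem}
\begin{proof}
Consider triples $(v,K,K')$, where $K,K'$ are distinct lines through $v$ with a second common vertex. They have positive measure at scale $Nh^2$. Take any internal set of such triples of positive measure in which all lines have at least $\eps h$ vertices. At each $v$ it defines a graph on $O(h)$ lines, and this graph has positive edge density for a set of $v$ of positive measure. By the Cauchy--Schwarz inequality, the $4$-cycles $K_1K_2K_3K_4$ of these graphs have positive measure at scale $Nh^4$.

Choose $p_i\in K_i\cap K_{i+1}$ with $p_i\ne v$, where indices are taken modulo $4$. Each of the paths $(p_1,v,p_3)$ and $(p_2,v,p_4)$ leaves finitely many choices for the cycle. So for a typical cycle both paths are typical geodesics, for every choice of the $p_i$. Apply \eqref{eq-two} to $(p,z)=(p_1,p_3)$. The set $C$ contains $v,p_2,p_4$, so $c_2\ge3$. The sets $\Li_{p_2}$ and $\Li_{p_4}$ partition $\Li(p_1,p_3)$, and each meets $\Li_v$ in one line. So $K_1,K_2$ are the only lines through $vp_1$. A second choice $p_2'$ of $p_2$ would give $\Li_{p_2'}=\Li_{p_2}=\{K_2\}$. Then $\rho_{K_2}=\alpha_1$, contrary to $\rho_{K_1}+\rho_{K_2}\le\alpha_1$.

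By symmetry, every $K_i\cap K_{i+1}$ is a single edge lying on no third line. Since the set of triples was arbitrary, the triples without this property form a null set.

It remains to exclude edges on exactly one line. Let $(p,z)$ be typical, and suppose that $\Li_v=\{K\}$ for some $v\in C$. Then $v$ is isolated in $C$. Indeed, an edge $vv'$ of $C$ would lie on $K$, which has weight $\alpha_1$, and also on a line through $z$. By \eqref{eq-two}, two other vertices $v',v''$ of $C$ satisfy $\Li_{v'}=\Li_{v''}$. So they are adjacent and $\abs{\Li_{v'}}=1$, which we have just seen to be impossible.
\end{proof}

\begin{lem}\label{lem-mu}
For a typical pair $(p,z)$ at distance two, $C$ is a quadrangle or an octahedron. The weights $\rho,\rho'$ of the lines through a typical edge satisfy
$$\rho+\rho'=\alpha_1,\qquad2\rho\rho'=c_2-2,$$
and $\rho=\rho'$ if $c_2=6$.
\end{lem}
\begin{proof}
For a typical vertex $v$, let $W=W_v$ be the graph whose vertices are the lines through $v$, and whose edges are the typical neighbours $p$ of $v$, each joining the two lines through $vp$. For two edges $p,z$ of $W$, a {\it cross edge} is an edge joining an end of $p$ to an end of $z$. Let $\kappa\le4$ be the number of cross edges.

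For typical $(v,p,z)$, the cross edges are exactly the neighbours of $v$ in $C=C(p,z)$. Two cross edges $w,w'$ with a common end are adjacent in $\Gamma$. If they have no common end, then $(v,w,w')$ leaves finitely many choices for $(p,z)$, so they are nonadjacent by (P). It follows that $C$ has no clique of size four. By \eqref{eq-two} and Lemma \ref{lem-two}, each vertex of $C$ has at most one non-neighbour in $C$. Thus
\begin{equation}\label{eq-kappa}
1\le c_2-2\le\kappa\le c_2-1,
\end{equation}
and $C$ is one of the complete multipartite graphs
$$K_{1,2},\quad K_{1,1,1},\quad K_{2,2},\quad K_{1,1,2},\quad K_{1,2,2},\quad K_{2,2,2}.$$

We measure the vertices of $W$ at scale $h$, and all statements about $W$ are up to null sets. The neighbourhood $W(K)$ of a line $K$ has measure $\rho_K$ and consists of lines of weight $\alpha_1-\rho_K$. Since $\kappa\ge1$, all edges of $W$ have the same pair of weights $\{\rho,\rho'\}$, which may depend on $v$. Counting paths of length two from the ends of an edge shows that
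\begin{equation}\label{eq-mean}
\text{the mean of $\kappa$ in $W$ is }2\rho\rho'.
\end{equation}

Suppose that nonadjacent lines $K,L$ have equal weights but different neighbourhoods. Then $K'\in W(K)\setminus W(L)$ and $L'\in W(L)\setminus W(K)$ both range over sets of positive measure. The only possible cross edge of $KK'$ and $LL'$ is $K'L'$, and it is absent if $\rho\ne\rho'$. By \eqref{eq-kappa}, such pairs $(K,L)$ form a null set if $\rho\ne\rho'$ or $c_2\ge4$. Consequently $W$ is complete bipartite if $\rho\ne\rho'$. If $\rho=\rho'$ and $c_2\ge4$, then $W$ is regular, so it is either complete or complete multipartite with parts of equal positive measure.

{\it The case $c_2\ge4$.} The graph $K_{1,1,2}$ has a vertex with exactly two neighbours, which are adjacent. In the corresponding graph $W$, some line is then adjacent to neither end of some edge, which is impossible. If $c_2\ge5$, then $\kappa\ge3$. Two edges between the same two parts of a complete multipartite graph have $\kappa=2$, so $W$ must be complete. Then $\rho=\rho'$ and $\kappa=4$, which excludes $K_{1,2,2}$. We are left with $K_{2,2}$ and $K_{2,2,2}$. In both cases $\kappa=c_2-2$, and \eqref{eq-mean} gives the assertion.

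{\it The case $c_2=3$.} Here $\kappa\le2$. If $W$ had a positive density of triangles, it would have a positive density of pairs of triangles on a common edge, and these give $\kappa\ge3$. So $W$ is triangle-free and $C=K_{1,2}$. The mean of $\kappa$ over all $(v,p,z)$ is then the mean degree $4/3$ of $K_{1,2}$. We reach a contradiction by showing that $2\rho\rho'>4/3$ for every typical $v$. This is a weak form of the edge bound in \cite{CGTT90}.

If $\rho\ne\rho'$, then $\kappa=2$ and we are done. So let $\rho=\rho'$. As $W$ has $(1+o(1))h^2$ edges, its vertex set has measure $2/\rho$. Fix a typical edge $KK'$. The sets $U=W(K)$ and $U'=W(K')$ are disjoint and independent. The set $R$ of remaining vertices has measure $2/\rho-2\rho$, and it is independent because $\kappa\ge1$. If $R$ is null, then $\rho=1$ and we are done.

Otherwise take a typical $L\in R$. Put $U_1=U\cap W(L)$ and $U_0=U\setminus U_1$, and define $U_1',U_0'$ in the same way. Since $W(L)=U_1\cup U_1'$, the sets $U_0,U_1'$ have a common measure $a$, and $U_1,U_0'$ have measure $\rho-a$. For $J\in U_0$ and $J'\in U_1'$, the only possible cross edge of $KJ$ and $LJ'$ is $JJ'$. So $U_0\times U_1'$ consists of edges, and likewise $U_1\times U_0'$. The measure $\sigma$ of the edges in $U\times U'$ therefore satisfies
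$$\sigma\ge a^2+(\rho-a)^2\ge\rho^2/2.$$
If $\sigma=\rho^2/2$, these two blocks have positive measure and no cross edges, contrary to $\kappa\ge1$. So $\sigma>\rho^2/2$. Summing the degrees over $U\cup U'$ gives
$$2\rho^2=2\sigma+\rho(2/\rho-2\rho)>2-\rho^2,$$
that is, $2\rho^2>4/3$.
\end{proof}

\begin{prop}\label{prop-two}
If the edges on at least two lines have positive measure, then the limit coefficients belong to family {\rm IV} or {\rm V}.
\end{prop}
\begin{proof}
We first show that every $m$ is admissible, and that for typical $(x,y,u)$ with $\dd(x,y)=m$ and $u\in\Gamma_1(x)$,
\begin{equation}\label{eq-new}
D(y,u)\setminus D(y,x)\doteq A(y,\tau_{xy}u).
\end{equation}
This is clear for $m=0$. The distance $1$ is admissible, since each vertex of a quadrangle or an octahedron has exactly one non-neighbour. If $m-1$ is admissible, then Lemma \ref{lem-comp} shows that $u$ has a parallel vertex $v$ at distance $m$. For any such $v$ the triple $(x,y,v)$ is typical by (P). So the subset $A(y,v)$ of $D(y,u)$ meets $D(y,x)$ in $o(h)$ vertices. Since $s_m\le\alpha_1$, we obtain $D(y,u)\setminus D(y,x)\doteq A(y,v)$. A second parallel vertex $v'$ would satisfy $A(y,v')\doteq A(y,v)$. By (L1) it would lie on both lines through $yv$, contrary to Lemma \ref{lem-two}. This proves the claim, and it shows that $\alpha_n=n\alpha_1$.

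Next let $m\ge1$, and let $(p,y)$ be a typical pair at distance $m-1$. Apply \eqref{eq-new} to the triples $(y,p,v)$. It says that the relations $\dd(u,v)\le m$ and $u\sim\tau_{yp}v$ on $B(p,y)\times B(y,p)$, whose degrees are $O(h)$, differ in $o(h^3)$ pairs. Reading this from the side of $u$, we obtain for almost all $u\in\Gamma_1(p)$
\begin{equation}\label{eq-iso}
D(y,u)\setminus D(y,p)\doteq\tau_{py}(A(p,u)),
\end{equation}
where $\tau_{py}$ is defined and injective on almost all of $A(p,u)$.

We can now evaluate \eqref{eq-beta}. Let $(x,y)$ be typical at distance $m$. Applying \eqref{eq-new} along a geodesic shows that $D(x,y)$ is, up to a null set, a disjoint union of $m$ sets $A(x,p)$ with $p\in C(x,y)$. So it is the union of $2m$ lines. Let $L$ be one of them, containing $x$ and $p$, and let $u\in L$ be typical. By (P), formula \eqref{eq-iso} applies to both $u$ and $x$. Hence
$$\abs{D(y,u)\setminus D(y,x)}=\abs{A(p,u)\setminus A(p,x)}+o(h)=(\alpha_1-\rho_L+o(1))h.$$
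The last equality holds because $x$ has only finitely many neighbours on the second line through $pu$. By Lemma \ref{lem-mu},
$$t_m=1+\beta_m=1+2m\cdot\frac{c_2-2}2=1+m(c_2-2).$$
If $c_2=4$, then $c_n=n^2$ and $\alpha_1=\rho+1/\rho\ge2$. If $c_2=6$, then $c_n=n(2n-1)$ and $\alpha_1=2\sqrt2$.
\end{proof}

\subsection{The limit laws}

We now drop the standing assumptions and state the main result.

\begin{thm}\label{thm-main}
Let $\Gamma^{(\nu)}$ be finite or infinite distance-regular graphs whose finite valencies $d$ tend to infinity. Suppose that $\Adj/\sqrt d$ converges in moments, with limit moments $M_n$ and limit coefficients $(c_n,\alpha_n)$. Then exactly one of the following holds.
\begin{enumerate}
\item The limit coefficients belong to one of the families {\rm I--V} of Table \ref{table}, and the spectral distributions converge weakly to the distribution listed there.
\item There is $\eps>0$ such that $c_n+\alpha_n\ge e^{\eps n}$ and $M_{2n}\ge e^{\eps n^2}$ for all large $n$.
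\end{enumerate}
\end{thm}
\begin{proof}
By a theorem of Ivanov \cite{Iv83}, an infinite distance-regular graph of finite valency is a tree of cliques. So if infinitely many $\Gamma^{(\nu)}$ are infinite, we have family I. We may thus assume that all the graphs are finite.

If \eqref{eq-growth} holds, Propositions \ref{prop-one} and \ref{prop-two} show that the limit coefficients are in the table. The distributions there have an exponential moment. Hence they are determined by their moments, the convergence is also weak, and (2) fails.

If \eqref{eq-growth} fails, then $c_n+\alpha_n$ grows exponentially. By \eqref{eq-poly}, $M_{2n}$ is a sum over Motzkin paths of length $2n$, where a level step at height $j$ has weight $\alpha_j$ and a down step from height $j$ has weight $c_j\ge1$. Put $j=\lfloor n/2\rfloor$. Keep only the paths which rise to height $j$, make $n-j$ double steps of the form level--level or down--up, and then descend. This gives
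$$M_{2n}\ge(c_j+\alpha_j^2)^{n-j}\ge\Bigl(\frac{c_j+\alpha_j}2\Bigr)^{n-j},$$
and (2) follows.
\end{proof}

\begin{cor}\label{cor-main}
The limits in Theorem \ref{thm-main} which satisfy Carleman's condition $\sum_nM_{2n}^{-1/(2n)}=\infty$ are exactly the distributions of Table \ref{table}. If $X$ has the limit distribution and $\Adj_k$ is the adjacency matrix of the distance $k$-graph, then
$$\frac{c_1\cdots c_k}{d^{k/2}}\,\Adj_k\longrightarrow P_k(X),\qquad k\ge1,$$
jointly in moments, where $P_k$ is given by \eqref{eq-poly} and the table.
\end{cor}
\begin{proof}
Carleman's condition holds in case (1) of the theorem and fails in case (2). The convergence follows by induction from $\Adj\Adj_k=c_{k+1}\Adj_{k+1}+a_k\Adj_k+b_{k-1}\Adj_{k-1}$.
\end{proof}

The theorem also constrains individual graphs.

\begin{cor}
Let $m\ge1$, and let $f:\Nat\to[1,\infty)$ satisfy $\liminf n^{-1}\log f(n)=0$. There is $n_0$ with the following property. If a distance-regular graph has valency $d\ge n_0$, diameter at least $n_0$, and $c_n+a_n/\sqrt d\le f(n)$ for all $n\le n_0$, then $c_1,\dots,c_m$ is an initial segment of one of the five sequences
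$$1,\qquad\lceil n/2\rceil,\qquad n,\qquad n^2,\qquad n(2n-1).$$
\end{cor}
\begin{proof}
Otherwise choose a counterexample for each $n_0$, and pass to a subsequence along which all $c_n$ and $a_n/\sqrt d$ converge. By Lemma \ref{lem-jacobi} the theorem applies, and neither alternative holds.
\end{proof}

\begin{rem}{\rm
\begin{enumerate}
\item The $q$-gaussians of \cite{LO12} with $-1\le q<1$, $q\ne0$, are excluded already because $c_2=1+q$ must be a positive integer. Integrality of the $c_n$ does not explain the theorem, however. It allows the hyperbolic secant distribution, with $c_n=n^2$ and $\alpha_n=0$, and the gamma distribution of shape $2$, with $c_n=\binom{n+1}2$. Neither of them is a limit.
\item The second alternative occurs for the dual polar graphs over a fixed field $\mathbb F_q$, where $c_n=[n]_q$ and $\alpha_n=0$. These are the coefficients of the $q$-Hermite polynomials with $q>1$. See \cite{Ho98, KOT21} for further examples.
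\item Families II--V are realized by finite graphs. Family I is realized by infinite graphs, and we do not decide whether finite distance-regular graphs can also produce it.
\end{enumerate}
}
\end{rem}

\begin{thebibliography}{99}

\bibitem{BCN89} A. E. Brouwer, A. M. Cohen and A. Neumaier, \emph{Distance-Regular Graphs}, Springer, 1989.

\bibitem{CGTT90} F. R. K. Chung, A. Gy\'arf\'as, Z. Tuza and W. T. Trotter, \emph{The maximum number of edges in $2K_2$-free graphs of bounded degree}, Discrete Math. \textbf{81} (1990), 129--135.

\bibitem{DKT16} E. R. van Dam, J. H. Koolen and H. Tanaka, \emph{Distance-regular graphs}, Electron. J. Combin. (2016), Dynamic Survey DS22.

\bibitem{Dj73} D. \v Z. Djokovi\'c, \emph{Distance-preserving subgraphs of hypercubes}, J. Combin. Theory Ser. B \textbf{14} (1973), 263--267.

\bibitem{ES12} G. Elek and B. Szegedy, \emph{A measure-theoretic approach to the theory of dense hypergraphs}, Adv. Math. \textbf{231} (2012), 1731--1772.

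\bibitem{Ho98} A. Hora, \emph{Central limit theorems and asymptotic spectral analysis on large graphs}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{1} (1998), 221--246.

\bibitem{HO07} A. Hora and N. Obata, \emph{Quantum Probability and Spectral Analysis of Graphs}, Springer, 2007.

\bibitem{IO06} D. Igarashi and N. Obata, \emph{Asymptotic spectral analysis of growing graphs: odd graphs and spidernets}, Banach Center Publ. \textbf{73} (2006), 245--265.

\bibitem{Iv83} A. A. Ivanov, \emph{Bounding the diameter of a distance-regular graph}, Soviet Math. Dokl. \textbf{28} (1983), 149--152.

\bibitem{KOT21} M. Koohestani, N. Obata and H. Tanaka, \emph{Scaling limits for the Gibbs states on distance-regular graphs with classical parameters}, SIGMA \textbf{17} (2021), 104, arXiv:2106.14497.

\bibitem{Ko92} J. H. Koolen, \emph{On subgraphs in distance-regular graphs}, J. Algebraic Combin. \textbf{1} (1992), 353--362.

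\bibitem{LO12} H. H. Lee and N. Obata, \emph{Distance $k$-graphs of hypercube and $q$-Hermite polynomials}, arXiv:1208.3792.

\bibitem{Me91} K. Metsch, \emph{Improvement of Bruck's completion theorem}, Des. Codes Cryptogr. \textbf{1} (1991), 99--116.

\bibitem{Te85} P. Terwilliger, \emph{Distance-regular graphs with girth 3 or 4: I}, J. Combin. Theory Ser. B \textbf{39} (1985), 265--281.

\end{thebibliography}

\end{document}
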